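\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}
\newcommand\M{\mathbf{M}}
\newcommand\E{\mathbf{E}}
\newcommand\ch{\mathcal{H}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\N{\mathbb{N}}
\newcommand\BT{\{0,1\}}
\newcommand\dom{\operatorname{dom}}
\newcommand\lea{<^+}
\newcommand\gea{>^+}
\newcommand\eqa{=^+}

\title{Bounded Search Problems Solvable from\\ Every Infinite Table of Prefix Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A table is a set of true pairs $(x,\K(x))$, where $\K$ is prefix Kolmogorov complexity. Epstein showed that large tables have large information about the halting sequence. We determine which co-enumerable binary trees $T$ have the property that every infinite table computes a node of $T$ of each length. They are exactly the trees that have, for every $n$, a node of length $n$ with no more halting information than the number $n$ itself, up to a constant. A single infinite table fails on all the other co-enumerable trees, and also computes no Martin-L\"of random sequence. In particular, this table computes no completion of Peano arithmetic and no member of any deep $\Pi^0_1$ class.
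\end{abstract}

\section{Introduction}

By the theorem of G\"odel and Rosser, no consistent and computably axiomatized extension of Peano arithmetic (PA) is complete. Chaitin's incompleteness theorem names specific facts that are missed: a sound, computably axiomatized theory determines the prefix complexity $\K(x)$ of only finitely many strings $x$. Both theorems assume that the axioms are computable, and one can ask what an oracle must know in order to get around them.

For the first theorem, Levin \cite{Lev13} showed that every consistent completion of PA has infinite information about the halting sequence $\ch$. Epstein \cite{Eps20} proved a counterpart for the second. Call a set of true pairs $(x,\K(x))$ a \emph{table}, and write $\I(x;\ch)=\K(x)-\K(x|\ch)$.

\medskip
\noindent\textbf{Theorem. (Epstein)} \textit{If a table $X$ has $2^n$ entries, then $\I(X;\ch)$ is at least $n$, up to a logarithmic term.}
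\medskip

So an oracle that escapes Chaitin's theorem holds unboundedly much halting information. This paper asks what can be done with that information. The full table computes $\ch$, so the issue is what an \emph{arbitrary} infinite table is guaranteed to compute. Does it, for example, also escape G\"odel's theorem?

We settle this for search problems in which answers have bounded size and wrong answers are eventually refuted. Formally, a \emph{problem} is an infinite set $T$ of binary strings that is closed under prefixes and has a computably enumerable complement. Let $T_n=T\cap\BT^n$. An oracle \emph{solves} $T$ if it computes a function $f$ with $f(n)\in T_n$ for all $n$. The strings $f(n)$ need not extend one another. An oracle that computes a member of a $\Pi^0_1$ class solves the tree of that class. For tasks made of independent choices, such as separating two disjoint enumerable sets, the converse holds too.

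\medskip
\noindent\textbf{Theorem.} \textit{For a problem $T$, the following are equivalent.
\begin{enumerate}
\item Every infinite table solves $T$.
\item There is $\delta>0$ such that $\sum_{\sigma\in T_n}2^{-\K(\sigma)}\geq\delta\,2^{-\K(n)}$ for all $n$.
\item $\min_{\sigma\in T_n}\I(\sigma;\ch)\leq \I(n;\ch)+O(1)$.
\end{enumerate}}

By the chain rule, the second condition says that a probabilistic algorithm given $n$ and $\K(n)$ finds a member of $T_n$ with probability bounded away from zero. For these problems, then, infinitely many exact complexities are worth the same as one exact complexity and a coin. The third condition says that the information found by Epstein does not help. If the solutions of a problem need unboundedly more halting information than their lengths contain, some infinite table fails to solve it. One table is a counterexample for all such problems at once.

\medskip
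\noindent\textbf{Theorem.} \textit{There is an infinite table that solves only the problems satisfying condition 2 and computes no Martin-L\"of random sequence.}
\medskip

Adding this table to PA gives a sound theory that determines infinitely many complexities. Yet every consistent extension of PA whose axioms can be enumerated from the table is incomplete (Corollary \ref{cor:pa}). More generally, the table computes no member of a deep $\Pi^0_1$ class. These classes were introduced by Bienvenu and Porter \cite{BP16} to isolate the mechanism of Levin's argument. Conversely, some completion of PA computes no infinite table, so the tasks studied by Levin and by Epstein are incomparable.

Two restrictions in the classification are essential. Answers must have bounded size: every infinite table can list $2^n$ true entries, and by Epstein's theorem each such list has about $n$ bits of halting information or more. Also, nodes cannot be replaced by infinite paths. Condition 2 is necessary for every infinite table to compute a path through $T$, but it is not sufficient (Corollary \ref{cor:coin}). We do not classify the path version.

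The proofs weigh a set of programs by its share of the tail of Chaitin's $\Omega$. The shortest programs keep a constant share. A density lemma at $\Omega$ and a convexity argument allow us to replace a computation that reads many entries of a table by a label attached to one halting program. The lower bounds then follow by forcing with $\Pi^0_1$ classes.

As for related work, Bienvenu, Romashchenko, Shen, Taveneaux and Vermeeren \cite{BRS14} study the strength of true statements about complexity as axioms. Kjos-Hanssen, Merkle and Stephan \cite[Remark 4.4]{KMS11} asked whether some infinite table fails to compute $\ch$. Our table has this property, but the property alone implies none of the results above, since completions of PA and random sequences can be Turing incomplete. The closest precedents are Liu's avoidance theorems for the pigeonhole principle \cite{Liu12,Liu15}, and the theorem of Harrison-Trainor, Liu and Lutz \cite{HLL23} that every set of positive lower density has an infinite subset computing no completion of PA. The latter does not apply here, because the set of shortest programs, indexed in order of halting, is hyperimmune \cite{BDMN15}.

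Several techniques are borrowed. Comparison with the tail of $\Omega$ is studied in \cite{BL17}, and forcing with dense $\Pi^0_1$ classes appears in \cite{DM15}. The nested test in Lemma \ref{lmm:density} adapts \cite[Lemma 3.3]{BHMN14}, which concerns lower rather than upper density. Lemma \ref{lmm:label} is related to Pt\'ak's lemma \cite{Pta59}, and the allocation in Lemma \ref{lmm:tree} follows the hungry sets of \cite{HNS07}.

\section{Conventions}

We identify strings with natural numbers in the standard way, and subsets of $\N$ with their characteristic sequences. The symbols $\lea$, $\gea$, $\eqa$ denote inequality and equality up to an additive constant. Lebesgue measure is $\lambda$, and ``c.e.'' means computably enumerable. A $\Pi^0_1$ class is an effectively closed subset of $\BT^\infty$. It is \emph{hereditary} if it contains all subsets of its members.

Fix any optimal prefix-free machine $U$. Let $\m(x)=2^{-\K(x)}$ and $\m(A)=\sum_{x\in A}\m(x)$. We use the following standard facts \cite{DH10}. The \emph{coding theorem} says that every nonnegative lower semicomputable function on strings with a finite sum is $O(\m)$. It also holds relative to $\ch$. A sequence is Martin-L\"of random iff its prefixes $\sigma$ satisfy $\K(\sigma)\gea|\sigma|$. The halting probability $\Omega\in(0,1)$ of $U$ is Martin-L\"of random.

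Let $p_0,p_1,\dots$ be a computable enumeration of the halting programs of $U$ without repetition. We call the indices \emph{stages}. For a stage $t$ and a set $Z$ of stages, put
\[
x_t=U(p_t),\qquad w_t=2^{-|p_t|},\qquad \Omega_t=\sum_{u<t}w_u,\qquad w(Z)=\sum_{t\in Z}w_t .
\]
We call $w(Z)$ the \emph{weight} of $Z$. The set $Z$ is \emph{thick} if
\[
\limsup_{t\to\infty}\frac{w(Z\cap[t,\infty))}{\Omega-\Omega_t}>0,
\]
and \emph{thin} otherwise. It is \emph{co-thin} if its complement is thin. Cofinite sets are co-thin, and so are finite intersections of co-thin sets.

Let $S=\{t:|p_t|=\K(x_t)\}$, a co-c.e.\ set. An infinite table $X$ computes the infinite subset $\{t:(x_t,|p_t|)\in X\}$ of $S$. Conversely, each string has finitely many shortest programs, so an infinite subset of $S$ enumerates an infinite table and therefore computes one. We may thus work with infinite subsets of $S$ in place of infinite tables.

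The first lemma is Mazur's theorem, applied to a sequence that is weakly null by dominated convergence.

\begin{lmm}[{\cite[Chapter 3]{Rud91}}]
\label{lmm:mazur}
Suppose continuous functions $f_i$ from a compact metric space to $[0,1]$ tend to $0$ pointwise. Then for every $\epsilon>0$, some finite convex combination of the $f_i$ is everywhere less than $\epsilon$.
\end{lmm}

Let $\M$ be the universal continuous semimeasure, so that $\m=O(\M)$. The prefixes of the members of a nonempty $\Pi^0_1$ class form a problem $T$. The class is \emph{deep} if $\sum_{\sigma\in T_n}\M(\sigma)\leq 2^{-h(n)}$ for some computable, nondecreasing, unbounded $h$.

\begin{lmm}[\cite{Lev13,BP16}]
\label{lmm:deep}
The class of consistent completions of PA is deep.
\end{lmm}

\section{Results}

We begin with a criterion for thinness. No effectivity is assumed of the set $R$.

\begin{lmm}
\label{lmm:density}
Let $W_0,W_1,\dots$ be uniformly c.e.\ co-thin sets. If $w(R\cap W_d)=O(2^{-d})$, then $R$ is thin.
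\end{lmm}

\begin{proof}
For a set $Z$ of stages let $[Z]=\bigcup_{t\in Z}[\Omega_t,\Omega_{t+1})$, so that $\lambda([Z])=w(Z)$. We first replace each $W_d$ by an open neighborhood of $\Omega$.

The open intervals $J\subseteq(0,1)$ with rational endpoints and
\[
\lambda(J\setminus[W_d])<2^{-d}\lambda(J)
\]
can be enumerated uniformly in $d$, say as $J_0,J_1,\dots$. One of them contains $\Omega$: since $W_d$ is co-thin, we can take $(\Omega_t,q)$ with $t$ large and $q$ slightly above $\Omega$. Let
\[
V_d=\bigcup_s\big(J_s\cap(\Omega_s,1)\big).
\]
Any finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence $\lambda(V_d\setminus[W_d])\leq 2\cdot2^{-d}$. After replacing $V_d$ by $\bigcap_{e\leq d}V_e$, we have decreasing, uniformly effectively open sets with
\[
\Omega\in V_d,\qquad \lambda([R]\cap V_d)\leq C2^{-d}
\]
for a constant $C$. Moreover, $V_d\cap[0,\Omega_s]$ is a finite union of rational intervals that can be computed from $d$ and $s$. So if $A_d=[0,\Omega)\setminus V_d$, then $\lambda(J\cap A_d)$ is lower semicomputable, uniformly in $d$ and the rational interval $J$.

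Suppose $R$ is thick. Choose a rational $\epsilon>0$ such that
\[
\lambda([R]\cap[\Omega_t,\Omega])>12\epsilon(\Omega-\Omega_t)
\]
for infinitely many $t$. We use two grids, one for each $\alpha\in\{0,1/3\}$. The \emph{cells of level} $k\geq0$ are the intervals $(\alpha+i2^{-k},\alpha+(i+1)2^{-k})$ with $i\in\mathbb{Z}$. For a large $t$ as above, choose $k$ with
\[
2^{-k}/6\leq\Omega-\Omega_t<2^{-k}/3 .
\]
Endpoints of level $k$ from different grids are at least $2^{-k}/3$ apart. So $[\Omega_t,\Omega]$ lies inside a level $k$ cell of one grid. Fix a grid for which this happens infinitely often. Then $\Omega$ lies in arbitrarily short cells $J$ with $\lambda([R]\cap J)>2\epsilon\lambda(J)$.

Choose $a\in\N$ with $C2^{-a}\leq\epsilon$. Call a cell $J$ of level $k$ \emph{marked} if $\lambda(J\cap A_{k+a})>\epsilon\lambda(J)$. The marked cells can be enumerated, and they include the cells just found. Let $O_0=(0,1)$ and
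\[
O_{i+1}=\bigcup\{J\cap V_{k+a}: J\text{ is a marked cell, of some level }k,\text{ whose closure lies in }O_i\}.
\]
These sets are uniformly effectively open, and by induction each contains $\Omega$.

The cells used in $O_{i+1}$ are pairwise nested or disjoint, and the sets $V_d$ decrease. So the union is unchanged if we keep only the maximal cells. These are disjoint subsets of $O_i$, and each contributes at most $1-\epsilon$ of its length. Thus $\lambda(O_i)\leq(1-\epsilon)^i$, contradicting the randomness of $\Omega$.
\end{proof}

The next lemma passes from properties of sets of stages to labels on single stages.

\begin{lmm}
\label{lmm:label}
Given hereditary $\Pi^0_1$ classes $\cQ_\sigma$ for $\sigma\in\BT^n$ and a rational $\epsilon>0$, one can effectively find a partial computable $c:\N\to\BT^n$ with these properties.
\begin{enumerate}
\item[(a)] For every $Z\subseteq\N$, the set $\{t\in Z\cap\dom c: Z\in\cQ_{c(t)}\}$ has weight at most $\epsilon$.
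\item[(b)] If no thick set belongs to all the $\cQ_\sigma$, then $\dom c$ is co-thin.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $\eta=\epsilon2^{-n}$ and fix $\sigma$. Call a nonzero, finitely supported, rational-valued measure $\nu$ on $\N$ a \emph{witness} if $\nu(Z)<\eta\,\nu(\N)$ for all $Z\in\cQ_\sigma$. By compactness the witnesses can be enumerated.

Give each stage $t$ the capacity $w_t$. When a witness $\nu_j$ appears, subtract from the capacities the largest multiple $\theta_j\nu_j$ that leaves them nonnegative. Let $W_\sigma$ be the c.e.\ set of stages whose capacity reaches zero at some step. The support of every witness meets $W_\sigma$. For $Z\in\cQ_\sigma$,
\begin{equation}
\label{eq:pack}
w(Z\cap W_\sigma)\leq\sum_j\theta_j\nu_j(Z)\leq\eta\sum_j\theta_j\nu_j(\N)\leq\eta .
\end{equation}

We claim that every thick $Y$ disjoint from $W_\sigma$ has a thick subset in $\cQ_\sigma$. Suppose not. As $\cQ_\sigma$ is hereditary, $Z\cap Y$ is then thin for every $Z\in\cQ_\sigma$. Consider the measures
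\[
\mu_t(Z)=\frac{w(Z\cap Y\cap[t,\infty))}{\Omega-\Omega_t}.
\]
They are continuous functions from $\cQ_\sigma$ to $[0,1]$, and they tend to $0$ pointwise. Since $Y$ is thick, there is $\delta>0$ with $\mu_t(\N)>\delta$ for infinitely many $t$. Lemma \ref{lmm:mazur}, applied to these $t$, gives a measure $\mu$ supported in $Y$ with $\mu(\N)>\delta$ and $\mu(Z)<\eta\delta$ for all $Z\in\cQ_\sigma$. Take a finitely supported rational $\nu\leq\mu$ with $\nu(\N)>\delta$. This is a witness whose support misses $W_\sigma$, which is impossible. The claim follows.

Let $c(t)$ be the first $\sigma$ for which $t$ appears in $W_\sigma$. Summing \eqref{eq:pack} over the $\sigma$ with $Z\in\cQ_\sigma$ gives (a). For (b), suppose the complement of $\dom c$ is thick. Apply the claim for each $\sigma$ in turn, passing to a thick subset each time. By heredity the last subset belongs to every $\cQ_\sigma$.
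\end{proof}

\paragraph{What every table computes.}
Call a problem $T$ \emph{easy} if it satisfies condition 2 of the introduction, that is, if $\m(T_n)\geq\delta\,\m(n)$ for some $\delta>0$ and all $n$.

\begin{lmm}
\label{lmm:thick}
If $T$ is easy, then the co-c.e.\ set $S_T=\{t\in S:x_t\in T\}$ is thick. In particular, $S$ is thick.
\end{lmm}

\begin{proof}
Choose a computable increasing sequence $n_u$ with $n_u>|x_v|$ for all $v\leq u$. The map $p_u\mapsto n_u$ is a prefix-free machine, so $w_u=O(\m(n_u))$. Every shortest program for a string of length $n_u$ has index greater than $u$. Hence for some $\delta'>0$ and all $t$,
\[
w(S_T\cap[t,\infty))\geq\sum_{u\geq t}\m(T_{n_u})\geq\delta\sum_{u\geq t}\m(n_u)\geq\delta'(\Omega-\Omega_t).
\]
For the last assertion take $T=\BT^*$, which is easy because $\K(0^n)\eqa\K(n)$.
\end{proof}

\begin{lmm}
\label{lmm:bins}
If $R$ is thick and co-c.e., then every infinite $G\subseteq S$ enumerates an infinite subset of $R$.
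\end{lmm}

\begin{proof}
For each $d$ we run the following computable process. Each stage $u$ is a bin of capacity $w_u$, and each stage $t$ is also an item of size $2^{-d}w_t$. A bin is \emph{live} until it is enumerated into the complement of $R$. At step $s$ we handle item $s$, and also every item whose bin has just ceased to be live. Each of these in turn is placed in the live bin $u\leq s$ of largest index that has enough unused capacity. If there is no such bin, the item is discarded permanently. Used capacity is never returned.

Let $N(t)$ be the number of times item $t$ is placed. Then
\begin{equation}
\label{eq:moves}
\sum_t 2^{-d}w_tN(t)\leq\Omega .
\end{equation}
So each item is eventually discarded or stays in a final bin $u(t)\in R$.

Let $W_d$ consist of the complement of $R$ and the bins that become more than half full. These sets are uniformly c.e. An item never leaves a bin in $R$, so $w(R\cap W_d)\leq2\cdot2^{-d}$. Since $R$ is thick, Lemma \ref{lmm:density} gives a $d$ for which $W_d$ is not cofinite. Fix this $d$. There are infinitely many $u\in R$ that are never more than half full. For such a $u$, every item $t\geq u$ of size at most $w_u/2$ is always placed in a bin of index at least $u$. Therefore $u(t)$ is defined for all but finitely many $t$, and $u(t)\to\infty$.

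The function $x\mapsto\sum_{t:x_t=x}w_tN(t)$ is lower semicomputable, and it has a finite sum by \eqref{eq:moves}. By the coding theorem, $w_tN(t)=O(\m(x_t))$. For $t\in S$ we have $w_t=\m(x_t)$, so $N$ is bounded on $S$.

Let $N^*$ be the largest value that $N$ takes infinitely often on $G$. Beyond some threshold, every $t\in G$ has a final bin and satisfies $N(t)\leq N^*$. Using $G$, watch these items, and whenever one is placed for the $N^*$th time, output its bin. Every output is a final bin, and so lies in $R$. There are infinitely many different outputs because $u(t)\to\infty$.
\end{proof}

\paragraph{Constructing a weak table.}
In set operations, a string stands for the set of positions of its ones. A \emph{condition} is a pair $(\tau,\cP)$, where $\tau$ is a string and $\cP$ is a hereditary $\Pi^0_1$ class of subsets of $[|\tau|,\infty)$ that has a thick member. The \emph{members} of the condition are the sets $\tau\cup Z$ with $Z\in\cP$. They form a nonempty compact class. One condition \emph{extends} another if all its members are members of the other.

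Fix a condition $(\tau,\cP)$. For a string $\rho$ extending $\tau$, let
\[
\cP_\rho=\{Z\subseteq[|\rho|,\infty):(\rho\setminus\tau)\cup Z\in\cP\}.
\]
This is a hereditary $\Pi^0_1$ class, possibly empty. Say that $\rho$ is \emph{drawn from} $R$ if $\rho$ extends $\tau$ and $\rho\setminus\tau\subseteq R$. If $\rho$ is drawn from a thick $R\in\cP$, then $R\cap[|\rho|,\infty)\in\cP_\rho$. In that case $(\rho,\cP_\rho)$ is a condition extending $(\tau,\cP)$.

An \emph{operator} $\Phi$ computably assigns to each string $\rho$ a finite set $\Phi^\rho$ of strings, its \emph{outputs}, in such a way that extending $\rho$ never removes an output. Let $\Phi^G$ be the union of $\Phi^\rho$ over the prefixes $\rho$ of $G$. Every set of strings that is c.e.\ in $G$ has this form.

Say that $Z$ \emph{yields $\sigma$ over $\rho$} if $\sigma\in\Phi^{\rho'}$ for some $\rho'$ extending $\rho$ such that $\rho'\setminus\rho\subseteq Z$ and $Z$ has an element $\geq|\rho'|$. This property of $Z$ is effectively open and is preserved under supersets. An $n$-bit \emph{labeling over $\rho$ with error $\epsilon$} is a partial computable $c:\N\to\BT^n$ with co-thin domain such that, for all $Z\in\cP_\rho$,
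\[
w(\{t\in Z\cap\dom c: Z\text{ does not yield }c(t)\text{ over }\rho\})\leq\epsilon .
\]

\begin{lmm}
\label{lmm:dich}
For each condition $(\tau,\cP)$ and operator $\Phi$, at least one of the following holds.
\begin{enumerate}
\item[(a)] For some $n$ and some extension of the condition, $\Phi^G$ has no string of length $n$ whenever $G$ is an infinite member of the extension.
\item[(b)] From $n$, a rational $\epsilon>0$ and a string $\rho$ extending $\tau$, one can effectively find an $n$-bit labeling over $\rho$ with error $\epsilon$.
\end{enumerate}
\end{lmm}

\begin{proof}
Given $n$ and $\rho$, let $\cQ_\sigma$, for $\sigma\in\BT^n$, be the class of $Z\in\cP_\rho$ that do not yield $\sigma$ over $\rho$. These are hereditary $\Pi^0_1$ classes, uniformly in $\rho$ and $\sigma$. If $\bigcap_\sigma\cQ_\sigma$ has a thick member for some $n$ and $\rho$, then $(\rho,\bigcap_\sigma\cQ_\sigma)$ is an extension as in (a). Otherwise Lemma \ref{lmm:label} gives (b).
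\end{proof}

\begin{lmm}
\label{lmm:tree}
Let $T$ be a problem that is not easy, and let $\Phi$ be an operator. Every condition has an extension such that, for each infinite member $G$, either $\Phi^G\not\subseteq T$ or $\Phi^G$ misses some length.
\end{lmm}

\begin{proof}
Suppose $(\tau,\cP)$ has no such extension, and fix a thick $R\in\cP$. Then $\Phi^\rho\subseteq T$ for every $\rho$ drawn from $R$, and case (b) of Lemma \ref{lmm:dich} holds. Let $c_{n,d}$ be an $n$-bit labeling over $\tau$ with error $2^{-n-d-1}$. The sets
\[
E_d=\{t:\text{ for some }n,\ c_{n,d}(t)\text{ is defined and is not in }T\}
\]
are uniformly c.e. Since $R$ yields only members of $T$, we have $w(R\cap E_d)\leq2^{-d}$.

For each $d$ we run the following computable process. Each stage $v$ makes a request of size $2^{-d}w_v$ for strings of length $x_v$, where $x_v$ is read as a number. Each stage $t$ has a supply $w_t$. A string is \emph{live} until it is enumerated into the complement of $T$. We visit every pair $(v,t)$ infinitely often. On a visit, suppose that $c_{x_v,d}(t)$ has converged to a live string $\sigma$. We then move supply from $t$ to $v$ and tag it with $\sigma$. We move as much as possible, subject to the rule that the amount held by $v$ with live tags is at most $2^{-d}w_v$.

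Let $W_d$ consist of $E_d$ and the stages whose supply is exhausted at some step. These sets are uniformly c.e. A stage in $W_d\setminus E_d$ has given away all its weight with tags in $T$, and the total amount with tags in $T$ is at most $2^{-d}\Omega$. So $w(R\cap W_d)\leq2\cdot2^{-d}$. By Lemma \ref{lmm:density}, some $W_d$ is not co-thin. Fix this $d$.

Consider any $v$, and let $n=x_v$. The domain of $c_{n,d}$ is co-thin, so it contains a stage $t\notin W_d$. Then $c_{n,d}(t)\in T$. Take a visit to $(v,t)$ after this value has converged and all $n$-bit strings outside $T$ have been enumerated. The visit does not exhaust the supply of $t$. It therefore leaves $v$ holding the full amount $2^{-d}w_v$ with tags in $T_n$.

Let $\nu(\sigma)$ be the total amount ever tagged with $\sigma$. This function is lower semicomputable with sum at most $\Omega$, so $\nu=O(\m)$. Taking $p_v$ to be a shortest program for $n$ gives $\nu(T_n)\geq2^{-d}\m(n)$ for every $n$. Hence $T$ is easy, a contradiction.
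\end{proof}

Trees of positive measure are easy, so avoiding random sequences needs a further argument. It rests on the following finite lemma.

\begin{lmm}
\label{lmm:hash}
Let $0<q<1$, let $k,L\geq1$, and let $2^\ell\geq3k^3L^2/q$. Consider at most $k$ maps from a finite nonempty set $D$ of stages to $\BT^\ell$. There is $B\subseteq\BT^\ell$ with $|B|\leq4q2^\ell$ and the following property. Whenever $L$ of the maps have pairwise disjoint ranges, the stages of $D$ that none of them sends into $B$ have weight at most $2w(D)/(q^2L)$.
\end{lmm}

\begin{proof}
Let $P$ be the probability measure on $D$ proportional to $w$, and let $\theta=1/(3k^2L^2)$. Call a string \emph{common} if one of the maps takes it as a value with probability greater than $\theta$. There are at most $k/\theta\leq q2^\ell$ common strings.

Form $B_0$ by including each remaining string independently with probability $q$. Let $g(\sigma)=0$ for common $\sigma$, and $g(\sigma)=1_{B_0}(\sigma)-q$ otherwise. For two maps $c,c'$ with disjoint ranges, put
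\[
Y_{c,c'}=\sum_{\sigma,\sigma'}P(c=\sigma,\,c'=\sigma')\,g(\sigma)g(\sigma'),
\]
where $\sigma$ and $\sigma'$ run over the two ranges. The products $g(\sigma)g(\sigma')$ in this sum are pairwise orthogonal random variables, bounded by $1$ in absolute value. Those that are not identically zero have coefficient at most $\theta$. So $\E[Y_{c,c'}^2]\leq\theta$.

By Markov's inequality, each of the events $|B_0|>3q2^\ell$ and $\sum_{c,c'}Y_{c,c'}^2>1/L^2$ has probability at most $1/3$. Fix $B_0$ avoiding both, and obtain $B$ by adding the common strings.

If $c_1,\dots,c_L$ have pairwise disjoint ranges, then
\[
\sum_{t\in D}P(t)\Big(\sum_{i=1}^Lg(c_i(t))\Big)^2\leq L+L^2\cdot\frac1L=2L .
\]
When no $c_i(t)$ lies in $B$, the inner sum equals $-qL$. Such $t$ therefore have probability at most $2/(q^2L)$.
\end{proof}

Call an operator \emph{sequential} if the strings in each $\Phi^\rho$ are pairwise comparable. The set of prefixes of any $G$-computable sequence is $\Phi^G$ for some sequential $\Phi$.

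\begin{lmm}
\label{lmm:random}
Let $\Phi$ be sequential and let $b\in\N$. Every condition has an extension such that, for each infinite member $G$, either $\Phi^G$ misses some length or it contains a string $\sigma$ with $\K(\sigma)<|\sigma|-b$.
\end{lmm}

\begin{proof}
Suppose $(\tau,\cP)$ has no such extension, and fix a thick $R\in\cP$. Then case (b) of Lemma \ref{lmm:dich} holds, and every output $\sigma$ of a string drawn from $R$ has $\K(\sigma)\geq|\sigma|-b$. We construct sets $W_d$ that contradict Lemma \ref{lmm:density}. For $d\geq1$, let
\[
n=10d,\qquad L=2^{7d},\qquad q=2^{-3d},
\]
and let $c$ be an $n$-bit labeling over $\tau$ with error $2^{-d}$.

\emph{Construction.} We proceed in rounds $j=0,1,\dots$, starting with $s_0=|\tau|$. In round $j$, let $F_j$ be the set of strings $\rho$ of length $s_j$ that extend $\tau$ and have an $n$-bit output. Let $\ell_j\geq n$ be large enough for Lemma \ref{lmm:hash} with $k=2^{s_j}$. For each $\rho\in F_j$, take an $\ell_j$-bit labeling $c_\rho$ over $\rho$ with error $4^{-d}2^{-s_j}$. Overwrite the first $n$ bits of every value of $c_\rho$ with the $n$-bit output of $\rho$. As $\Phi$ is sequential, this changes no value that is yielded over $\rho$, so the error does not increase.

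Enumerate into $D_j$, one at a time, the stages $t\geq s_j$ with $w_t\leq2^{-d}$ that lie in the domains of $c$ and of all the $c_\rho$. The round finishes if $w(D_j)$ reaches $2^{-d}$. In that case, find by exhaustive search a set $B_j$ as in Lemma \ref{lmm:hash} for the maps $c_\rho$ restricted to $D_j$, and put $s_{j+1}=1+\max D_j$.

The sets $D_j$ are disjoint, and each has weight at most $2\cdot2^{-d}$. At most $2^d$ rounds finish. So some round runs forever, and its set $D_j$ is co-thin. Thus the sets $W_d=\bigcup_jD_j$ are uniformly c.e.\ and co-thin.

\emph{Compression.} Call $\sigma$ \emph{bad} for $d$ if it lies in some $B_j$, or if $|\sigma|=n$ and $w(c^{-1}(\sigma))>2^{-8d}$. The bad strings are c.e.\ uniformly in $d$, and
\[
\sum_{\sigma\text{ bad for }d}2^{-|\sigma|}\leq2^d\cdot4q+2^{8d-n}=5\cdot4^{-d}.
\]
So the sum of $2^{d-|\sigma|}$ over all $d$ and all $\sigma$ bad for $d$ is finite. By the coding theorem, $\K(\sigma)\lea|\sigma|-d$ for these pairs. From now on let $d$ be large enough that no string drawn from $R$ has a bad output.

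\emph{The weight of $R\cap W_d$.} Let $r$ be least such that the strings of length $r$ drawn from $R$ have, between them, at least $L$ different $n$-bit outputs. Put $r=\infty$ if there is no such length. Padding with zeros shows that every length greater than $r$ has the same property.

The set $Z=R\cap[0,r)$ belongs to $\cP$. It yields fewer than $L$ strings of length $n$ over $\tau$, and none of them is bad. Since $W_d\subseteq\dom c$,
\begin{equation}
\label{eq:early}
w(Z\cap W_d)\leq2^{-d}+L2^{-8d}=2\cdot2^{-d}.
\end{equation}

Now consider a finished round with $s_j\geq r$. Choose $\rho_1,\dots,\rho_L\in F_j$, drawn from $R$, with different $n$-bit outputs. In particular $L\leq2^{s_j}$, and the maps $c_{\rho_i}$ have pairwise disjoint ranges. The set $R\cap[s_j,\infty)$ belongs to each $\cP_{\rho_i}$ and yields no member of $B_j$ over $\rho_i$. So the stages of $R\cap D_j$ that some $c_{\rho_i}$ sends into $B_j$ have weight at most $L4^{-d}2^{-s_j}\leq4^{-d}$. Lemma \ref{lmm:hash} bounds the weight of the others, and we get
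\begin{equation}
\label{eq:late}
w(R\cap D_j)\leq4^{-d}+2\cdot2^{-d}w(D_j).
\end{equation}
The sum of \eqref{eq:late} over these rounds is at most $3\cdot2^{-d}$.

At most two rounds are covered by neither \eqref{eq:early} nor \eqref{eq:late}: the unfinished round, and a finished round with $s_j<r<s_{j+1}$. Together they have weight at most $4\cdot2^{-d}$. Hence $w(R\cap W_d)\leq9\cdot2^{-d}$ for all large $d$. By Lemma \ref{lmm:density}, $R$ is thin, a contradiction.
\end{proof}

\begin{thr}
\label{thr:weak}
There is an infinite table $X$ such that every problem solved by $X$ is easy, and $X$ computes no Martin-L\"of random sequence.
\end{thr}

\begin{proof}
By Lemma \ref{lmm:thick}, the empty string and the class of all subsets of $S$ form a condition. Starting from it, build a sequence of conditions, each extending the previous one. Apply Lemma \ref{lmm:tree} once for each operator and each problem that is not easy. Apply Lemma \ref{lmm:random} once for each sequential operator and each $b$. There are countably many such tasks. Between tasks, pass from $(\tau,\cP)$ to $(\rho,\cP_\rho)$, where $\rho$ is drawn from a thick member of $\cP$ and has more ones than $\tau$.

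By compactness, some set $G$ is a member of all these conditions. It is an infinite subset of $S$. If $G$ solves $T$ by a function $f$, then the range of $f$ is a set $\Phi^G\subseteq T$ that misses no length, so $T$ is easy. If $G$ computes a sequence, then for every $b$ that sequence has a prefix $\sigma$ with $\K(\sigma)<|\sigma|-b$, so it is not random. Let $X$ be an infinite table computable from $G$.
\end{proof}

\begin{thr}
\label{thr:main}
For a problem $T$, the following are equivalent.
\begin{enumerate}
\item Every infinite table solves $T$.
\item $T$ is easy.
\item $\min_{\sigma\in T_n}\I(\sigma;\ch)\lea\I(n;\ch)$.
\end{enumerate}
\end{thr}

\begin{proof}
Theorem \ref{thr:weak} shows that 1 implies 2. Conversely, let $T$ be easy. By Lemmas \ref{lmm:thick} and \ref{lmm:bins}, every infinite table enumerates infinitely many $t\in S_T$. The strings $x_t$ lie in $T$ and have unbounded length. To solve $T$ on input $n$, wait for one of length at least $n$ and output its first $n$ bits.

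For the equivalence of 2 and 3, we show that
\begin{equation}
\label{eq:info}
\min_{\sigma\in T_n}\I(\sigma;\ch)\eqa-\log\m(T_n)-\K(n|\ch).
\end{equation}
The oracle $\ch$ computes $T$ and $\m$. So the function that assigns $2^{-\K(n|\ch)}\m(\sigma)/\m(T_n)$ to each $\sigma\in T_n$ is lower semicomputable relative to $\ch$, and its sum is at most $1$. By the coding theorem,
\[
\K(\sigma|\ch)\lea\K(n|\ch)+\K(\sigma)+\log\m(T_n),
\]
which gives the direction $\gea$ of \eqref{eq:info}. The coding theorem also gives
\[
\sum_{\sigma\in T_n}\m(\sigma)2^{\I(\sigma;\ch)}\leq\sum_{|\sigma|=n}2^{-\K(\sigma|\ch)}=O\big(2^{-\K(n|\ch)}\big),
\]
and the other direction follows by averaging. By \eqref{eq:info}, condition 3 is equivalent to $-\log\m(T_n)\lea\K(n)$, which is condition 2.
\end{proof}

\begin{cor}
\label{cor:pa}
The table $X$ of Theorem \ref{thr:weak} computes no member of a deep $\Pi^0_1$ class. Every consistent extension of PA whose axioms are c.e.\ in $X$ is incomplete. Conversely, some consistent completion of PA computes no infinite table.
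\end{cor}

\begin{proof}
Let $T$ be the tree of a deep class, with bound $h$. If $n_k$ is the least $n$ with $h(n)\geq k$, then $\m(T_{n_k})=O(2^{-k})$, while $\K(n_k)\lea2\log k$. So $T$ is not easy, and $X$ does not solve it. A complete consistent theory with axioms c.e.\ in $X$ is computable from $X$, so Lemma \ref{lmm:deep} gives the second assertion.

The converse follows from known results. The function $t\mapsto|p_t|$ is a computable upper bound for $\K(t)$ up to a constant, and it is tight up to a constant on $S$. By \cite[Section 5]{BDMN15}, an infinite set on which such a bound is tight is hyperimmune: no computable function bounds its increasing enumeration. By \cite{JS72}, there is a completion of PA that computes only computably bounded functions. This completion computes no infinite subset of $S$.
\end{proof}

\begin{cor}
\label{cor:coin}
Let $T$ be a problem. If a probabilistic algorithm, on each input $n$, outputs a member of $T_n$ with probability at least a fixed $\delta>0$, then every infinite table solves $T$. For some such $T$, the table $X$ of Theorem \ref{thr:weak} computes no infinite path through $T$.
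\end{cor}

\begin{proof}
Let $Q(\sigma)$ be the probability that the algorithm outputs $\sigma$ on input $|\sigma|$. By the coding theorem, $\m(|\sigma|)Q(\sigma)=O(\m(\sigma))$. So $T$ is easy and Theorem \ref{thr:main} applies.

For the second assertion, let $T$ consist of the strings all of whose prefixes $\sigma$ satisfy $\K(\sigma)\geq|\sigma|-1$. By Kraft's inequality, a uniformly random $n$-bit string lies in $T$ with probability at least $1/2$. Every infinite path through $T$ is Martin-L\"of random, so $X$ computes none.
\end{proof}

\end{document}
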